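# A Spectral Formula for the Optimal Regret of Time-Varying Bayesian Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** In Time-Varying Bayesian Optimization (TVBO), the regret grows linearly as soon as the spectrum of the temporal kernel has a continuous part. The known general lower bound on the slope, however, is exponentially small in the inverse of a prediction error. How large is the optimal regret? We show that it equals $n\kappa+\sqrt n$ up to logarithmic factors, where $n$ is the horizon and $\kappa$ is an explicit function of the temporal spectrum. The formula holds for RBF and rational quadratic spatial kernels in every dimension. It is uniform over horizons, sampling frequencies and temporal kernels with a unimodal spectrum, including band-limited ones, and it extends to their products with periodic kernels. For oversampled RBF and band-limited temporal kernels, the optimal slope is of the order of the square root of the prediction error. We also find the exact best lower bound that depends on the temporal kernel only through this error.

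## 1 Introduction

A system that is tuned online often drifts while it is being measured. TVBO models its performance as a Gaussian Process (GP) $f(x,t)$ with covariance $k_Sk_T$, of which one noisy value is observed every $\Delta$ units of time.

On the side of lower bounds, Bogunovic et al. (2016) proved that an exponential $k_T$ with forgetting factor $\epsilon$ forces a regret $\Omega(\epsilon)$ per step. Bardou and Thiran (2025, Theorem 3.1) proved linear regret for every $k_T$ whose spectral density has a continuous part. Their slope is at most $\exp(-c/e_\infty)$, where $e_\infty$ is the error of predicting the temporal process from its noisy past. On the side of upper bounds, Mandl and Kekkonen (2026) obtained $\tilde{\mathcal O}(\epsilon^{1/4})$ per step for the exponential $k_T$ and an RBF $k_S$, and they bound the information gain for general $k_T$. These bounds do not match. Bardou and Thiran ask whether the limit of performance is proportional to $e_\infty$, as their simulated oracle suggests, and how point queries could approach that oracle.

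Two objectives with the same small $e_\infty$ show what is at stake. The first is a static function plus a small independent perturbation at each step. Its optimal slope is of order $e_\infty$. The second is band-limited and heavily oversampled. Its optimal slope is about $\sqrt{e_\infty}$, because queries near the maximizer say little about where the maximizer is going.

The quantity that describes both objectives is
$$\kappa=\inf_{\Omega\ge0}\Big\{\sqrt{\Delta\Omega}+\text{spectral mass above frequency }\Omega\Big\}.$$
Our contributions are as follows.

1. **Lower bound on the regret.** Every algorithm has expected regret $\tilde\Omega(n\kappa+\sqrt n)$ (Theorem 3.1). The term $\sqrt n$ needs no condition on $k_T$.
2. **Best bound in terms of the prediction error.** Under the assumptions of Bardou and Thiran, their constant can be replaced by $m(1-\sqrt{1-e_\infty})$, where $m$ is the expected maximum of a spatial slice. This value is attained (Proposition 3.2).
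3. **Matching upper bound.** Maximizing the posterior mean, with occasional uniform queries, achieves $\tilde{\mathcal O}(n\kappa+\sqrt n)$ (Theorem 4.2).

**Table 1.** Orders up to logarithmic factors, for a fixed $k_T$, small $\Delta$, and an RBF or rational quadratic (RQ) spatial kernel. Multiplying $k_T$ by a periodic kernel leaves the last column unchanged.

| Temporal kernel | $e_\infty$ | Optimal $\mathbb E[R_n]$ |
|---|---|---|
| Band-limited (sinc, sinc²) | $\Delta$ | $n\Delta^{1/2}+\sqrt n$ |
| RBF, RQ, spectral mixture | $\Delta$ | $n\Delta^{1/2}+\sqrt n$ |
| Matérn-$\nu$ | $\Delta^{2\nu/(2\nu+1)}$ | $n\Delta^{2\nu/(4\nu+1)}+\sqrt n$ |
| Periodic, sum of cosines | $0$ | $\sqrt n$ |

## 2 Background and Core Assumptions

### 2.1 Time-Varying Bayesian Optimization

**Algorithms.** Let $\mathcal S=[0,1]^d$ and $f_i=f(\cdot,i\Delta)$. At step $i$, an algorithm queries $x_i\in\mathcal S$ and observes $y_i=f_i(x_i)+\epsilon_i$. The noises are i.i.d. $\mathcal N(0,\sigma_0^2)$, with $\sigma_0>0$, and independent of $f$. The query is measurable with respect to $\mathcal G_i=\sigma(U,y_1,\dots,y_{i-1})$, where $U$ is an independent random seed. Given $\mathcal G_i$, the law of $f$ is the usual GP posterior at the realized design.

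**Performance.** Let $r_i=\max_{\mathcal S}f_i-f_i(x_i)$ and $R_n=\sum_{i\le n}r_i$. The optimal regret $R_n^\star$ is the infimum of $\mathbb E[R_n]$ over all algorithms, which may know the prior and $n$. Restarting shows that $R_n^\star$ is subadditive, so the optimal slope $r^\star=\lim R_n^\star/n$ exists.

### 2.2 Core Assumptions

**Assumption 2.1 (Prior).** The objective is a centered GP with covariance $k_S(x,x')k_T(t-t')$, where $k_T$ is continuous and $k_S(x,x)=k_T(0)=1$. The process $g_S\sim\mathcal{GP}(0,k_S)$ has continuous paths. We write $m=\mathbb E[\max g_S]$.

**Assumption 2.2 (Spatial kernel).** We have $k_S(x,x')=\int e^{-\gamma|x-x'|^2}dG(\gamma)$ for a probability measure $G$ on $(0,\infty)$ with $\int\gamma^{d+2}dG<\infty$.

Write $k_S(x,x')=\int e^{\mathrm i\xi\cdot(x-x')}q(\xi)d\xi$. The spatial resolution needed for accuracy $\varepsilon\in(0,1]$ is
$$J(\varepsilon)=\min\{J\ge1:\tau(J)\le\varepsilon\},\qquad \tau(J)=e^{-J}+\int_{|\xi|>J}|\xi|^{2d+4}q(\xi)\,d\xi .$$
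Note that $J(\varepsilon)\ge\log(1/\varepsilon)$. For RBF and RQ kernels, $q$ has a finite exponential moment, so $J(\varepsilon)=\mathcal O(1+\log(1/\varepsilon))$. If $G$ has all its moments, then $J(\varepsilon)=\varepsilon^{-o(1)}$. For a Matérn kernel of smoothness $\nu>d+2$, $J(\varepsilon)=\mathcal O(\varepsilon^{-1/(2\nu-2d-4)})$.

**Assumption 2.3 (Temporal kernel).** We have $k_T=k_Ek_R$, where the *envelope* $k_E$ and the *rhythm* $k_R$ are real correlation functions of the form
$$k_E(t)=\beta_0+\int e^{2\pi\mathrm i\omega t}S_E(\omega)\,d\omega,\qquad k_R(t)=\sum_{l\ge1}\alpha_le^{2\pi\mathrm i\omega_lt},$$
with $\beta_0,\alpha_l\ge0$ and $S_E\ge0$ even. For some $A\ge1$,
$$S_E(\omega')\le A\,S_E(\omega)\quad(0<\omega\le\omega'),\qquad \sum_{l>L}\alpha_l\le Ae^{-L/A}\quad(L\ge1).$$

Either factor may be constant. Every unimodal spectral density is an admissible envelope, which covers the RBF, RQ, Matérn, sinc and sinc² kernels and their mixtures. So is every positive continuous density that is eventually non-increasing, such as that of a Gaussian spectral mixture kernel. Finite sums of cosines and the usual periodic kernel are admissible rhythms (Bardou and Thiran, 2025, Corollary 4.3).

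Assumption 2.1 is always in force. Constants $c,C>0$ may change from line to line. They depend only on $d$, $k_S$, $\sigma_0$ and, under Assumption 2.3, on $A$. In particular, they do not depend on $n$, $\Delta$ or any other feature of $k_T$.

### 2.3 Spectral View of the Temporal Kernel

Let $(X_i)$ be a centered Gaussian sequence with autocovariances $k_T(h\Delta)=\int e^{\mathrm ih\theta}dM_T(\theta)$, where $M_T$ is a probability measure on the circle $(-\pi,\pi]$. Denote its absolutely continuous part by $s_T(\theta)d\theta/2\pi$.

Let $e_j(v)$ be the variance of $X_{j+1}$ given observations of $X_1,\dots,X_j$ in white Gaussian noise of variance $v$. It is non-increasing in $j$, and we put $e_j=e_j(\sigma_0^2)$. The Kolmogorov–Szegő formula gives (see Bardou and Thiran, 2025, Section 2.3)
$$e_j\downarrow e_\infty=\sigma_0^2(e^{2\rho}-1),\qquad \rho=\frac1{4\pi}\int_{-\pi}^{\pi}\log\big(1+s_T/\sigma_0^2\big)\,d\theta .$$

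**Definition 2.4 (Tracking cost).** Under Assumption 2.3, let
$$\kappa=\inf_{\Omega\ge0}\Big\{\sqrt{\Delta\Omega}+\int_{|\omega|>\Omega}S_E(\omega)\,d\omega\Big\}\in[0,1],\qquad \kappa_n=\max(\kappa,n^{-1/2}).$$

The first term is the price of following the frequencies below $\Omega$, which amounts to solving a nearly static problem every $1/(\Delta\Omega)$ steps. The second term is the price of ignoring the other frequencies.

## 3 Staying Near the Maximizer Hides Its Motion

**Theorem 3.1.** *Let Assumption 2.2 hold and let $n\ge1$.*

*(i) For every temporal kernel, $R_n^\star\ge c\sqrt n\,J(n^{-1/2})^{-(2d+10)}$.*

*(ii) Under Assumption 2.3,*
$$R_n^\star\ge c\,n\kappa_n\,J(\kappa_n)^{-(2d+10)}.$$

The proof, in Appendices A and B, has three parts. First, an algorithm with small regret queries points where the spatial gradient is small. Second, displacing $f$ in space changes its values in proportion to this gradient. Such queries therefore barely detect the displacement, although it moves the maximizer. Third, a displacement that grows exponentially up to the present must be plausible under the prior.

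The third part is delicate for band-limited kernels, because any such displacement pushes energy out of the band. We only need to imitate it on the past, and Szegő's theory bounds the cost of doing so by a Poisson average of the log-spectrum. At the edge of a band, only half of the Poisson mass falls inside the band. This half is exactly enough to reach $\kappa$.

**Relation to Existing Lower Bounds.** The conflict between acting well and learning is familiar from linear bandits (Rusmevichientong and Tsitsiklis, 2010) and dynamic pricing (Keskin and Zeevi, 2014, 2017). Our inequality (3) plays the role that the van Trees inequality plays in pricing. Scarlett (2018) used spatial shifts of a GP to prove an $\Omega(\sqrt n)$ bound for static objectives in one dimension. The new ingredients here are the time-dependent displacement and its spectral analysis.

**On the Prediction Error.** The next result needs only Assumption 2.1, so it applies to the whole setting of Bardou and Thiran.

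**Proposition 3.2.** *For every algorithm and every $n\ge1$,*
$$\mathbb E[r_n]\ge m\big(1-\sqrt{1-e_{n-1}}\big)\ge m\big(1-\sqrt{1-e_\infty}\big)\ge me_\infty/2 .$$
*Under Assumption 2.2, for every $\beta\in(0,1)$ there is a temporal kernel with $e_\infty=\beta$ and $r^\star=m(1-\sqrt{1-\beta})$.*

The proof is in Appendix C. It modifies the full-information oracles of Bogunovic et al. (2016) and Bardou and Thiran (2025) by giving the noise the same spatial covariance as the signal.

## 4 Occasional Random Queries Are Nearly Optimal

The *$p$-greedy algorithm* queries a uniform point of $\mathcal S$ with probability $p$, independently at each step. Otherwise it maximizes the posterior mean of the current slice. This is the classical epsilon-greedy rule, studied for static Bayesian optimization by De Ath et al. (2021).

**Lemma 4.1.** *Let Assumption 2.2 hold. For every temporal kernel, $p\in(0,1]$, $J\ge1$ and $j\ge1$, the $p$-greedy algorithm satisfies*
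$$\mathbb E[r_j]\le C\big(p+\tau(J)+J^{3d+4}e_{j-1}(v)\big),\qquad v=(1+\sigma_0^2)/p .$$

A greedy step thus pays a posterior variance, whereas a confidence-bound analysis charges a standard deviation. Rusmevichientong and Tsitsiklis (2010) use the same effect on strongly convex action sets. Here it follows from a Gaussian comparison inequality.

**Theorem 4.2.** *Under Assumptions 2.2 and 2.3, the $p$-greedy algorithm with $p=\kappa_n$ satisfies*
$$\mathbb E[R_n]\le C\,n\kappa_n\,J(\kappa_n)^{3d+7}.$$
*Hence, for an RBF or RQ spatial kernel, $R_n^\star$ equals $n\kappa+\sqrt n$ up to constants and powers of $1+\log(1/\kappa_n)$.*

When $\kappa>0$, these logarithmic factors stay bounded as $n\to\infty$, so the theorem also determines the slope.

**Corollary 4.3.** *Let $k_S$ be an RBF or RQ kernel.*

*(i) The rates in Table 1 hold.*

*(ii) For every temporal kernel with $e_\infty>0$, we have $me_\infty/2\le r^\star\le\tilde{\mathcal O}(\sqrt{e_\infty})$. Both orders are attained, the upper one up to logarithms by oversampled RBF, sinc and sinc² kernels.*

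Appendix D proves these three results. By (ii), $e_\infty$ does not determine the order of the optimal slope. Moreover, for oversampled kernels on a continuous domain, no algorithm approaches the slice-observing oracle of Appendix C, whose slope is at most $me_\infty$. The exponents $1/2$ and $1$ are close to the values $0.46$ and $1.07$ that Bardou and Thiran measured for GP-UCB and for their oracle.

## 5 Conclusion

For the standard broadband, band-limited and rhythmic temporal kernels, the optimal regret follows one formula, which balances the square root of a bandwidth against the spectral mass left outside it. The lower bound holds even far above the Nyquist rate, and a simple algorithm attains it.

Some questions remain open. We have not optimized the logarithmic factors. For Matérn spatial kernels of large smoothness $\nu$, our bounds determine the exponent of $\kappa_n$ only up to $\mathcal O(d/\nu)$. Sums such as periodic + RBF fall outside Assumption 2.3, and for them we have only the general bounds.

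## Appendix A. Spectral Estimates

For $j\ge1$ and $\lambda\in(0,1]$, define the $j\times j$ matrices
$$K=\big(k_T((i-i')\Delta)\big)_{i,i'},\qquad \tilde K=K+\sigma_0^2\,\mathrm{diag}(1,\dots,1,0),\qquad \Lambda=\mathrm{diag}(\lambda^{j-1},\dots,\lambda,1).$$
The matrix $\tilde K$ is positive definite because $K_{jj}=1$. The cost of an exponentially growing displacement will be
$$Q_j(\lambda)=\operatorname{tr}(\tilde K^{-1}\Lambda K\Lambda).$$
Let $P_\lambda h$ be the convolution of $h$ with the Poisson probability density $\frac{1-\lambda^2}{2\pi|1-\lambda e^{\mathrm i\theta}|^2}$, and put $h_T=\log(1+s_T/\sigma_0^2)$.

**Lemma A.1.** *(i) $Q_j(1)\le1+\sigma_0^{-2}\sum_{i=1}^{j-1}e_{i-1}$.*

*(ii) If $\rho>0$ and $\lambda<1$, then*
$$Q_j(\lambda)\le\frac1{\sigma_0^2}\Big(\frac1{2\rho}+\frac1{1-\lambda}\Big)\int e^{-P_\lambda h_T}\,dM_T .$$

*Proof.* (i) The matrix $\tilde K$ is the covariance of $(Y_1,\dots,Y_{j-1},X_j)$, where $Y_i$ is the noisy observation of $X_i$. For $i<j$, $1/(\tilde K^{-1})_{ii}$ is the variance of $Y_i$ given all other coordinates, which is at most $\sigma_0^2+e_{i-1}$. Hence
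$$Q_j(1)=j-\sigma_0^2\sum_{i<j}(\tilde K^{-1})_{ii}\le1+\sum_{i<j}\frac{e_{i-1}}{\sigma_0^2+e_{i-1}} .$$

(ii) This is a variant of Szegő's extremal problem at an interior point of the disc (Grenander and Szegő, 1958). For $z=\lambda e^{\mathrm i\theta}$, let $\phi_\theta=(z^{j-i})_{i\le j}$. For $a\in\mathbb C^j$, write $a(z)=\sum_ia_iz^{j-i}$. Then
$$Q_j(\lambda)=\int\phi_\theta^*\tilde K^{-1}\phi_\theta\,dM_T(\theta),\qquad \phi_\theta^*\tilde K^{-1}\phi_\theta=\sup_{a\ne0}\frac{|a(z)|^2}{a^*\tilde Ka}.$$

The function $e^{h_T}\ge1$ is integrable. So there is an outer function $O$ in the Hardy space $H^2$ with $|O|^2=e^{h_T}$ almost everywhere on the circle and $|O(z)|^2=e^{P_\lambda h_T(\theta)}$ (Rudin, 1987, Theorem 17.16). In particular, $|O(0)|^2=e^{2\rho}$.

Expand $a(z)O(z)=\sum_{l\ge0}F_lz^l$. Dropping the singular part of $M_T$ and using Parseval's identity,
$$\frac{a^*\tilde Ka}{\sigma_0^2}\ge\int|a(e^{\mathrm i\theta'})|^2e^{h_T(\theta')}\frac{d\theta'}{2\pi}-|a(0)|^2=(1-e^{-2\rho})|F_0|^2+\sum_{l\ge1}|F_l|^2 .$$
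By Cauchy–Schwarz,
$$|a(z)O(z)|^2\le\Big(\frac1{1-e^{-2\rho}}+\frac{\lambda^2}{1-\lambda^2}\Big)\frac{a^*\tilde Ka}{\sigma_0^2}.$$
The claim follows from $(1-e^{-2\rho})^{-1}\le1+1/(2\rho)$. ∎

**Lemma A.2.** *Let Assumptions 2.2 and 2.3 hold with $\kappa>0$, and put $J=J(\kappa)$. There is $\lambda\in(0,1)$ such that*
$$\frac1{1-\lambda}\le\frac{CJ}{\kappa^2}\qquad\text{and}\qquad \sup_jQ_j(\lambda)\le\frac{CJ^3}{\kappa}.$$

*Proof.* Define $M_E,s_E,h_E,\rho_E$ from $k_E$ in the same way as $M_T,s_T,h_T,\rho$ from $k_T$. Let $T(B)=M_E(\{|\theta|>B\})$.

**Step 1 (Aliasing).** Put $\tilde S(\theta)=S_E(\theta/(2\pi\Delta))/\Delta$. The measure $M_E$ consists of an atom at $0$ and the even density
$$s_E(\theta)=\sum_{h\ge0}\big(\tilde S(2\pi h+\theta)+\tilde S(2\pi h+2\pi-\theta)\big),\qquad 0<\theta\le\pi .$$
For $\theta\le\theta'\le\pi$, both terms of index $h$ in $s_E(\theta')$ are at most $A\tilde S(2\pi h+\theta)$. Therefore
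$$s_E(\theta')\le2A\,s_E(\theta)\quad\text{and}\quad s_E(\theta')\le2\pi A/\theta'\qquad(0<\theta\le\theta'\le\pi),\tag{1}$$
where the second bound follows by integrating the first in $\theta$.

For $B\le1$ and $h\ge1$, the $\tilde S$-mass of $[2\pi h-B,2\pi h+B]$ is at most $A$ times that of $(2\pi h-3B,2\pi h-B)$. The latter interval folds outside $[-B,B]$. Hence
$$\int_{|\omega|>B/(2\pi\Delta)}S_E\le(1+A)\,T(B).$$
Since $T$ is continuous and $T(0)>0$, some $\varepsilon\in(0,1]$ satisfies $T(\varepsilon^2)=\varepsilon$. Taking $\Omega=\varepsilon^2/(2\pi\Delta)$ in Definition 2.4 gives $\kappa\le(2+A)\varepsilon$. In particular, $e^{-J}\le C\varepsilon$ and $\log(1/\varepsilon)\le CJ$.

**Step 2 (Choice of the window).** At most $CJ$ dyadic intervals cover $(\varepsilon^2,\pi]$. So some $B\in[\varepsilon^2,\pi)$ satisfies $M_E(\{B<|\theta|\le2B\})\ge c\varepsilon/J$. By (1),
$$s_E\ge s_0:=\frac{c\varepsilon}{JB}\ \text{ a.e. on }[-B,B],\qquad\text{and thus}\qquad \rho_E\ge cB\min(1,s_0).$$
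Set $\lambda=1-B/(4J)\ge1/5$. Then $1/(1-\lambda)\le4J/\varepsilon^2$, which proves the first claim. The Poisson density is at most $C(1-\lambda)/\theta^2$, so its mass $\eta$ outside $[-B/2,B/2]$ is at most $C/J$.

**Step 3 (Poisson averages).** Suppose $|\theta|\le B/2$. Since $\log(1+s_0/\sigma_0^2)\le CJ$,
$$P_\lambda h_E(\theta)\ge(1-\eta)\log(1+s_0/\sigma_0^2)\ge\log(1+s_0)-C .$$

Suppose $|\theta|>B/2$. The arc of length $B/2$ that runs from $\theta$ towards $0$ has Poisson mass $(1-\eta)/2$. On this arc, $s_E\ge s_E(\theta)/(2A)$ by (1). Also $s_E(\theta)\le C/\varepsilon^2$ by (1). Hence
$$P_\lambda h_E(\theta)\ge\tfrac12\log(1+s_E(\theta))-C .$$

We bound $s_E/\sqrt{1+s_E}$ by $\sqrt{s_E}$ for $|\theta|\le\varepsilon^2$ and by $s_E$ elsewhere. This gives
$$I_E:=\int e^{-P_\lambda h_E}dM_E\le\frac C{1+s_0}+C\int_{-\varepsilon^2}^{\varepsilon^2}\sqrt{s_E}\,d\theta+CT(\varepsilon^2)\le C\Big(\frac1{1+s_0}+\varepsilon\Big),$$
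where the last step uses Cauchy–Schwarz and $\int s_E\le2\pi$.

**Step 4 (The rhythm).** Put $\theta_l=2\pi\Delta\omega_l$. Then $M_T$ is the mixture, with weights $\alpha_l$, of the translates of $M_E$ by $\theta_l$. Concavity of the logarithm gives $\rho\ge\rho_E$. Moreover, $h_T\ge0$ and $h_T\ge\log\alpha_l+h_E(\cdot-\theta_l)$. With $L=\lceil AJ\rceil$,
$$\int e^{-P_\lambda h_T}dM_T\le\sum_l\min(\alpha_l,I_E)\le LI_E+Ae^{-J}\le CJ\Big(\frac1{1+s_0}+\varepsilon\Big).$$
Lemma A.1(ii) now yields
$$Q_j(\lambda)\le\frac{CJ^2}{B\min(1,s_0)}\Big(\frac1{1+s_0}+\varepsilon\Big)\le CJ^2\Big(\frac1{Bs_0}+\frac\varepsilon B\Big)\le\frac{CJ^3}\varepsilon\le\frac{CJ^3}{\kappa}.\qquad∎$$

## Appendix B. Proof of the Lower Regret Bound

**Lemma B.1.** *Let Assumption 2.2 hold. Let $\varepsilon,\lambda\in(0,1]$ and $J=J(\varepsilon)$, and suppose that*
$$\max_{j\le n}Q_j(\lambda)\le C_0J^3/\varepsilon,\qquad W:=\sum_{i=1}^n\lambda^{2i}\le C_0J/\varepsilon^2 .$$
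*Then $R_n^\star\ge c\,n\varepsilon J^{-(2d+10)}$, where $c$ also depends on $C_0$.*

*Proof.* **Preliminaries.** We may replace $J$ by $\max(J,J_0)$ for a constant $J_0$. This preserves the hypotheses and the bound $\tau(J)\le\varepsilon$, and it changes the conclusion only by a constant.

Realize the slices on $\mathbb R^d$ as $f_i=f_i^-+f_i^+$. The two parts are independent, have temporal covariance $k_T$, and have spatial spectral densities $q\mathbf 1_{|\xi|\le J}$ and $q\mathbf 1_{|\xi|>J}$.

Let $\|\cdot\|_{C^2}$ be the largest supremum on $\mathcal S$ of the absolute partial derivatives of order at most $2$. By the Sobolev embedding $H^{d+2}\subset C^2$, the slices are Gaussian elements of $C^2(\mathcal S)$, and $\mathbb E\|f_i^+\|_{C^2}^2\le C\tau(J)$.

Let $\mathcal H$ be the reproducing kernel Hilbert space of $k_S$. We use two standard facts on centered Gaussian measures (Bogachev, 1998, Theorems 2.8.5 and 3.6.1). The norm $H_i=\|f_i\|_{C^2}$ has Gaussian tails. Every $C^2$-ball centered at an element of $\mathcal H$ has positive probability.

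Fix an algorithm, and define
$$\chi(x)=x^{(1)}(1-x^{(1)}),\qquad D=\chi\,\partial_1,\qquad \ell_i=(Df_i(x_i))^2,$$
where $x^{(1)}$ is the first coordinate of $x$.

**Step 1 (Small regret forces a small gradient).** Move the first coordinate of $x_i$ by $Df_i(x_i)/H_i$. The move has length at most $\chi(x_i)$, so it stays in $\mathcal S$. By Taylor's formula, it increases $f_i$ by at least $(\chi-\chi^2/2)(\partial_1f_i)^2/H_i$, evaluated at $x_i$. Since $\chi\le1/4$, we obtain $\ell_i\le H_ir_i$. Also $\ell_i\le H_i^2$. Thus, for all $M>0$,
$$\mathbb E[\ell_i]\le M\,\mathbb E[r_i]+Ce^{-cM^2}.\tag{2}$$

**Step 2 (A version of $Df_i$ in $\mathcal H$).** Let $w$ be the characteristic function of a smooth symmetric probability density on the unit ball. It is a real Schwartz function with $|w|\le w(0)=1$. Put
$$\chi_J(x)=\chi(x)w(x/J),\qquad u_i=\chi_J\,\partial_1f_i^- .$$
We use the convention $u(x)=\int e^{\mathrm i\xi\cdot x}\hat u(\xi)d\xi$. Then $\hat\chi_J$ is supported in $\{|\xi|\le1/J\}$, $\|\hat\chi_J\|_2^2\le CJ^{d+4}$, and
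$$\mathbb E|\hat u_i(\xi')|^2=\int_{|\xi|\le J}|\hat\chi_J(\xi'-\xi)|^2\,\xi_1^2\,q(\xi)\,d\xi .$$
The exponentials form a feature map of $k_S$ in $L^2(q)$, so $\|u_i\|_{\mathcal H}^2\le\int|\hat u_i|^2/q$.

By Assumption 2.2, $q(\xi)=\varphi(|\xi|^2)$, where $\varphi(t)=\int(4\pi\gamma)^{-d/2}e^{-t/(4\gamma)}dG(\gamma)$ is positive, decreasing and log-convex. If $|\xi|\le J$ and $|\xi'-\xi|\le1/J$, then $|\xi'|^2\le|\xi|^2+3$. It follows that $q(\xi')\ge\varphi(4)$ when $|\xi|\le1$, and that $q(\xi')\ge q(\xi)\varphi(4)/\varphi(1)$ when $|\xi|\ge1$. Consequently,
$$\Gamma:=\mathbb E\|u_i\|_{\mathcal H}^2\le CJ^{d+4}\cdot J^2\cdot J^d=CJ^{2d+6}.$$
By separability of the covariance, $\mathbb E\langle u_i,u_{i'}\rangle_{\mathcal H}=\Gamma K_{ii'}$.

On $\mathcal S$ we have $u_i=w(\cdot/J)(Df_i-Df_i^+)$. Therefore
$$\mathbb E[u_i(x_i)^2]\le2\mathbb E[\ell_i]+C\varepsilon,\qquad \mathbb E\|Du_i-D^2f_i\|_\infty\le C\big(1/J+\sqrt{\tau(J)}\big).$$

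**Step 3 (Curvature at the query).** Let $x_0$ be the center of $\mathcal S$ and $g_0=k_S(\cdot,x_0)\in\mathcal H$. Its unique maximizer is $x_0$, and $D^2g_0(x_0)<0$. By compactness, there is $\delta>0$ with the following property: if $\|g-g_0\|_{C^2}<\delta$ and $\max g-g(x)\le\delta$, then $|D^2g(x)|\ge\delta$.

Let $p_0=\mathbb P[\|g_S-g_0\|_{C^2}<\delta]>0$ and $c_1=\delta p_0/2$. If $\mathbb E[r_j]\le c_1$, then $\mathbb P[r_j>\delta]\le p_0/2$, so $\mathbb E|D^2f_j(x_j)|\ge c_1$. For $J_0$ large enough, Step 2 then gives $\mathbb E|Du_j(x_j)|\ge c_1/2$.

**Step 4 (The gradient at the query is uncertain).** Let $V=\operatorname{Var}[Df_j(x_j)\mid\mathcal G_j]$, so that $\mathbb E[V]\le\mathbb E[\ell_j]$. Let $(a_i)_{i<j}$ be the GP regression weights of $Df_j(x_j)$ on $(y_i)_{i<j}$ at the realized design.

Let $\psi_j\in\mathcal H$ represent the functional $g\mapsto Dg(x_j)$. For $i<j$, put $\psi_i=-a_ik_S(\cdot,x_i)$, so that $\|\psi_i\|_{\mathcal H}^2=a_i^2$. Then
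$$V=\sum_{i,i'}K_{ii'}\langle\psi_i,\psi_{i'}\rangle+\sigma_0^2\sum_{i<j}a_i^2=\sum_{i,i'}\tilde K_{ii'}\langle\psi_i,\psi_{i'}\rangle .$$
The following identity holds pathwise, so the dependence between the $u_i$ and the design does not matter:
$$Du_j(x_j)=\sum_{i\le j}\langle\psi_i,\lambda^{j-i}u_i\rangle+\sum_{i<j}a_i\lambda^{j-i}u_i(x_i).$$
Apply Cauchy–Schwarz to the first sum with the matrices $\tilde K$ and $\tilde K^{-1}$, and to the second sum with $\sum a_i^2\le V/\sigma_0^2$. This gives $|Du_j(x_j)|^2\le2VZ$, where
$$Z=\sum_{i,i'}(\Lambda\tilde K^{-1}\Lambda)_{ii'}\langle u_i,u_{i'}\rangle+\sigma_0^{-2}\sum_{i<j}\lambda^{2(j-i)}u_i(x_i)^2 .$$
Hence $(\mathbb E|Du_j(x_j)|)^2\le2\,\mathbb E[V]\,\mathbb E[Z]$. The first sum in $Z$ has mean $\Gamma Q_j(\lambda)$. By Steps 2 and 3, whenever $\mathbb E[r_j]\le c_1$,
$$\mathbb E[\ell_j]\Big(J^{2d+6}Q_j(\lambda)+W\varepsilon+\sum_{i<j}\lambda^{2(j-i)}\mathbb E[\ell_i]\Big)\ge c .\tag{3}$$

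**Conclusion.** We may assume $\mathbb E[R_n]\le c_1n/4$. Let $\bar\ell=\frac1n\sum_{j\le n}\mathbb E[\ell_j]$. The sum in (3) has average at most $W\bar\ell$ over $j\le n$. By Markov's inequality over $j$, some index satisfies all three of
$$\mathbb E[r_j]\le c_1,\qquad \mathbb E[\ell_j]\le4\bar\ell,\qquad \sum_{i<j}\lambda^{2(j-i)}\mathbb E[\ell_i]\le4W\bar\ell .$$
For this index, (3) gives $\bar\ell\,(J^{2d+9}/\varepsilon+J\bar\ell/\varepsilon^2)\ge c$. Hence $\bar\ell\ge c\varepsilon J^{-(2d+9)}$.

Finally, average (2) over $i$ with $M=C_1J$. Since $\varepsilon\ge e^{-J}$, a large constant $C_1$ makes the last term of (2) at most half of this lower bound on $\bar\ell$. The lemma follows. ∎

**Proof of Theorem 3.1.** (i) We may assume $R_n^\star\le\sqrt n$. The first inequality of Proposition 3.2 gives $\sum_{i\le n}e_{i-1}\le2\sqrt n/m$. By Lemma A.1(i), $Q_j(1)\le C\sqrt n$ for all $j\le n$. Apply Lemma B.1 with $\lambda=1$ and $\varepsilon=n^{-1/2}$.

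(ii) If $\kappa\le n^{-1/2}$, use (i). Otherwise, apply Lemma B.1 with $\varepsilon=\kappa$ and the $\lambda$ of Lemma A.2. ∎

## Appendix C. Proof of Proposition 3.2

Let $g_1,g_2,\dots$ be independent copies of $g_S$, independent of $(f,U)$. Put $Y_i=f_i+\sigma_0g_i$ and feed the algorithm $y_i=Y_i(x_i)$. Given $(f,U,g_1,\dots,g_{i-1})$, the noise $\sigma_0g_i(x_i)$ is $\mathcal N(0,\sigma_0^2)$. The law of the interaction is therefore unchanged.

Let $(a_i)_{i<n}$ be the weights of the scalar predictor that achieves $e_{n-1}$, and put $\hat f=\sum_{i<n}a_iY_i$. Every covariance between these fields is $k_S(x,x')$ times the corresponding scalar covariance. Hence $f_n-\hat f$ is independent of $(Y_1,\dots,Y_{n-1},U)$, and $\hat f$ has the law of $\sqrt{1-e_{n-1}}\,g_S$. Since $x_n$ is a function of $(Y_1,\dots,Y_{n-1},U)$,
$$\mathbb E[f_n(x_n)]=\mathbb E[\hat f(x_n)]\le m\sqrt{1-e_{n-1}} .$$
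This proves the inequalities. An oracle that sees the slices $Y_i$ and maximizes $\hat f$ attains the first one.

For the second claim, take $k_T(t)=1-\beta+\beta\sin(\pi t/\Delta)/(\pi t/\Delta)$. Then $s_T=\beta$ almost everywhere, so $e_\infty=\beta$. In law, $f_i=\sqrt{1-\beta}\,g_S+\sqrt\beta\,g_i$. Thus $y_i/\sqrt{1-\beta}$ is an observation of the static function $g_S$ in white Gaussian noise, and $\mathbb E[f_i(x_i)]=\sqrt{1-\beta}\,\mathbb E[g_S(x_i)]$. The upper bound of Theorem 4.2, with a constant temporal kernel, provides algorithms with $\frac1n\sum_{i\le n}\mathbb E[g_S(x_i)]\to m$. ∎

## Appendix D. Proofs for the Greedy Algorithm

### D.1 Proof of Lemma 4.1

Let $I_i$ be the exploration indicator and $z_i$ the uniform point drawn at step $i$. The design $\mathcal Z=(I_i,z_i)_{i<j}$ is independent of $f$ and of the noise. Let $\mathcal E$ be the $\sigma$-algebra generated by $\mathcal Z$ and $(I_iy_i)_{i<j}$.

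**Step 1 (From regret to gradient estimation).** Put $\hat f=\mathbb E[f_j\mid\mathcal E]$. A uniform query has expected regret $m$. A greedy query earns at least $\mathbb E[\max\hat f]$ in expectation, because $\mathcal E\subset\mathcal G_j$.

For any smooth $\mathcal E$-measurable estimator $\tilde f$, let
$$\eta=\sup_{x\in\mathcal S}\mathbb E\big[|\nabla(f_j-\tilde f)(x)|^2\mid\mathcal Z\big].$$
Given $\mathcal Z$, the estimator $\tilde f(x)-\tilde f(x')$ of $f_j(x)-f_j(x')$ has mean squared error at most $\eta|x-x'|^2$. The same then holds for the optimal estimator $\hat f(x)-\hat f(x')$. Since $\operatorname{Var}[g_S(x)-g_S(x')]\ge c|x-x'|^2$ on $\mathcal S$, orthogonality gives
$$\operatorname{Var}[\hat f(x)-\hat f(x')\mid\mathcal Z]\ge(1-C\eta)_+\operatorname{Var}[g_S(x)-g_S(x')].$$

Given $\mathcal Z$, $\hat f$ is a centered Gaussian process. The Sudakov–Fernique inequality states that, of two such processes, the one with larger increment variances has the larger expected supremum (Adler and Taylor, 2007, Theorem 2.2.3). Hence $\mathbb E[\max\hat f\mid\mathcal Z]\ge m\sqrt{(1-C\eta)_+}\ge m(1-C\eta)$, and
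$$\mathbb E[r_j]\le mp+C\,\mathbb E[\eta].\tag{4}$$

**Step 2 (Polynomial approximation).** Let $N=\lceil e^2\sqrt d\,J\rceil$. Let $\Pi$ be the orthogonal projection in $L^2(\mathcal S)$ onto polynomials of degree at most $N$ in each variable, with orthonormal Legendre basis $(\phi_l)$. We have $\sum_l\phi_l^2\le(N+1)^{2d}$. Together with Markov's polynomial inequality $\|\partial P\|_\infty\le2N^2\|P\|_\infty$, this gives
$$\|\nabla P\|_\infty\le CN^{d+2}\|P\|_2\tag{5}$$
for every such polynomial $P$.

Let $E_\xi(x)=e^{\mathrm i\xi\cdot x}$. For $|\xi|\le J$, the Taylor polynomial of degree $N$ approximates $E_\xi$ on $\mathcal S$ within $e^{-N}$, and its gradient within $Je^{-N}$. By (5), $\|\nabla(E_\xi-\Pi E_\xi)\|_\infty\le Ce^{-J}$. For $|\xi|>J$, (5) bounds the same norm by $C|\xi|^{d+2}$. Integrating the squares against $q$,
$$\sup_x\mathbb E|\nabla(f_j-\Pi f_j)(x)|^2\le C\tau(J).$$

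**Step 3 (Predicting the coefficients).** For each $l$, the sequence $b_{il}=\int f_i\phi_l$ has covariance $v_lK$ with $v_l\le1$. Put $Y_{il}=I_iy_i\phi_l(z_i)/p$. Given $f$, these variables are independent over $i$ and have means $b_{il}$. Moreover, $\mathbb E[Y_{il}^2]=v$.

The errors $Y_{il}-b_{il}$ are therefore uncorrelated over $i$, are uncorrelated with $f$, and have variance at most $v$. The linear predictor that achieves $e_{j-1}(v)$, applied to $(Y_{il})_{i<j}$, gives an estimate $\tilde b_l$ with $\mathbb E(\tilde b_l-b_{jl})^2\le e_{j-1}(v)$.

Take $\tilde f=\sum_l\tilde b_l\phi_l$. There are $(N+1)^d$ coefficients, so (5) yields
$$\mathbb E\|\nabla(\Pi f_j-\tilde f)\|_\infty^2\le CJ^{3d+4}e_{j-1}(v).$$
Combining this with Step 2 and (4) proves the lemma. ∎

### D.2 Proof of Theorem 4.2

Put $J=J(\kappa_n)$ and $b=\lfloor\kappa_n^{-2}\rfloor$, so that $\kappa_n^{-2}/2\le b\le n$. Choose $\Omega$ such that $\sqrt{\Delta\Omega}+\int_{|\omega|>\Omega}S_E\le2\kappa_n$. Let $N=\lceil J\rceil$ and $L=\lceil AJ\rceil$.

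The $b\times b$ matrix $K$ is a mixture of the matrices $\phi\phi^*$, where $\phi=(e^{2\pi\mathrm i(\omega+\omega_l)i\Delta})_{i\le b}$. Here $l$ has law $(\alpha_l)$ and $\omega$ follows the spectral measure of $k_E$.

Let $F$ be the span of the vectors $(i^he^{2\pi\mathrm i\omega_li\Delta})_{i\le b}$ with $0\le h<N$ and $l\le L$. If $|\omega|\le\Omega$, then $|2\pi\omega i\Delta|\le8\pi$ for all $i\le b$. If also $l\le L$, Taylor's formula gives
$$\operatorname{dist}(\phi,F)^2\le b\big((8\pi)^N/N!\big)^2\le Cbe^{-J}.$$
The remaining pairs $(\omega,l)$ have mass at most $2\kappa_n+Ae^{-J}$, and $e^{-J}\le\kappa_n$. So the trace of $K$ on $F^\perp$ is at most $Cb\kappa_n$.

By the variational characterization of eigenvalues, the eigenvalues of $K$ beyond the $NL$ largest sum to at most $Cb\kappa_n$. Every eigenvalue is at most $b$. With $v=(1+\sigma_0^2)/\kappa_n\ge1$, factoring the determinant into conditional variances gives
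$$\sum_{j=0}^{b-1}\log\big(1+e_j(v)/v\big)=\log\det(I+K/v)\le NL\log(1+b)+Cb\kappa_n/v .$$
We have $NL\log(1+b)\le CJ^3$, and $t\le2\log(1+t)$ on $[0,1]$. Hence
$$\frac1b\sum_{j=0}^{b-1}e_j(v)\le C\big(vJ^3/b+\kappa_n\big)\le CJ^3\kappa_n .$$
Since $e_j(v)$ is non-increasing and $n\ge b$, the average over $0\le j<n$ obeys the same bound. Summing Lemma 4.1 with $p=\kappa_n$ proves the upper bound. The last statement follows from Theorem 3.1(ii). ∎

### D.3 Proof of Corollary 4.3

(i) For a fixed nonzero $S_E$ and small $\Delta$, we have $\kappa\gtrsim\sqrt\Delta$. If $S_E$ has bounded support or exponential tails, taking $\Omega$ of order $\log(1/\Delta)$ gives $\kappa=\tilde\Theta(\sqrt\Delta)$. For Matérn-$\nu$, the mass above $\Omega\ge1$ is of order $\Omega^{-2\nu}$, so $\kappa\asymp\Delta^{2\nu/(4\nu+1)}$. For a constant envelope, $\kappa=0$. Theorem 4.2 gives the last column of Table 1.

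For the middle column, let $S$ be the continuous part of the spectral density of $k_T$. The aliasing formula and the subadditivity of $t\mapsto\log(1+t)$ give
$$\frac\Delta2\int_{|\omega|\le1/(2\Delta)}\log\Big(1+\frac{S(\omega)}{\Delta\sigma_0^2}\Big)d\omega\le\rho\le\frac\Delta2\int_{\mathbb R}\log\Big(1+\frac{S(\omega)}{\Delta\sigma_0^2}\Big)d\omega .$$
Both sides are $\tilde\Theta(\Delta)$ in the first two rows, $\Theta(\Delta^{2\nu/(2\nu+1)})$ in the third, and zero in the fourth. Finally, $e_\infty\asymp\rho$.

(ii) The lower bound and its attainment are Proposition 3.2. For $v\ge\sigma_0^2$, reusing the predictor that achieves $e_j$ shows that $e_j(v)\le ve_j/\sigma_0^2$. Lemma 4.1 with $p=\sqrt{e_\infty}$ and $J=J(p)$ then gives
$$r^\star\le C\sqrt{e_\infty}\,J(\sqrt{e_\infty})^{3d+4}.$$
By (i), oversampled RBF, sinc and sinc² kernels attain this order up to logarithmic factors. ∎
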